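# A SHORT CONVERGENCE PROOF FOR ULBRICH'S NON-MONOTONE TRUST-REGION METHOD FOR BOUND-CONSTRAINED SEMISMOOTH EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the global and local convergence theorems for Ulbrich's non-monotone trust-region method. The merit function is assumed continuously differentiable. For global convergence, the radius update must either limit the contraction after rejected steps or do without a reset after accepted ones. The three global theorems then follow from one fact: the iterates travel only a finite distance while the criticality measure exceeds a given positive level. For local convergence we assume, as the original proof does, a BD-regular semismooth zero, bounded model matrices, a radius reset, a Dennis–Moré-type condition, and a compatible decrease test. A single one-step estimate then yields the acceptance of the projected Newton step, the rates of convergence, and the asymptotics of the model.

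**Key words.** semismooth equation, non-monotone trust-region method, projected Newton method, global convergence, superlinear convergence.

**AMS subject classifications.** 90C30, 65H10, 65K05, 49M37

## 1. Introduction.

We revisit the method of Ulbrich [14] for the problem

$$H(x)=0,\qquad x\in X=[l,u]. \tag{1.1}$$

Here $X\subset\mathbb R^n$ is a closed, possibly unbounded box, and $H:U\to\mathbb R^n$ is defined on an open set $U\supset X$. The method works with the reformulation

$$\text{minimize } h(x)=\tfrac12\|H(x)\|^2\quad\text{subject to}\quad x\in X. \tag{1.2}$$

Our standing assumptions are:

- (A1) $H$ is locally Lipschitz continuous on $U$.
- (A2) $h$ is continuously differentiable on $U$.

In [14], $H$ is semismooth and each component is $C^1$ away from its zeros. This implies (A1) and (A2); see Lemma 2.2.

The main result of [14] has a global part [14, Thms. 4.7–4.9] and a local part [14, Thm. 5.1]. We prove both in full, as Theorems 4.3 and 5.2, and use no lemma from [14]. The argument is simpler in three respects.

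1. The predicted reductions are summed by telescoping the largest stored function value. This replaces the two-case induction over nested weighted sums in [14, Lem. 4.3].
2. The three global theorems, proved by separate contradiction arguments in [14], become consequences of one inequality, (4.5). One contradiction argument remains, and it constructs no sequences of indices. As a by-product, the result on accumulation points no longer needs a radius reset.
3. The Newton step and its projection are estimated together, in terms of one error quantity. No preliminary convergence theorem for Newton's method is needed, the two model values need not be compared, and the rates require no second round of estimates.

Two conventions are used in the proofs of [14] but are not correctly recorded in its statements. The stored function values include the current one, and the model matrices are bounded in the local theorem. We adopt both. Remarks 4.4 and 5.3 show that the theorems are false otherwise.

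Several ingredients are known. The monotonicity of the largest stored value is due to Grippo, Lampariello, and Lucidi [5], and estimates over blocks of iterations occur in Dai [3]. Our upper bound (3.5) for the reference value has the form of the rule of Ahookhosh and Amini [1]. Following the iterates until the criticality measure drops below a threshold is the classical way to pass from $\liminf$ to $\lim$; see [2, Thm. 6.4.6] and [9, Thm. 4.6]. It is also used for [14, Thm. 4.9]. The Newton error identity goes back to [10, 11, 12], and its combination with the projection is taken from [14]. The principle that fast steps eventually pass a merit function test is familiar from [4], and a related method for (1.1) is analyzed in [6].

Recent unified analyses concern other settings. Manns [8] and Rieussec and Bastin [13] treat monotone trust-region methods. Liu, Mordukhovich, and Shen [7] treat the pure maximum rule on bounded level sets when the step lengths tend to zero, which is not guaranteed here.

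Section 2 provides the nonsmooth background and section 3 states the algorithm. Global convergence is proved in section 4 and local convergence in section 5.

**Notations.** $\|\cdot\|$ is the Euclidean norm or its operator norm. $P_C$ is the Euclidean projection onto a closed convex set $C$; it is nonexpansive. Numbered references to [14] refer to the 1999 report.

## 2. Facts from Nonsmooth Analysis.

The B-subdifferential $\partial_BH(x)$ consists of all limits of Jacobians $H'(z_j)$ at points of differentiability $z_j\to x$. Under (A1) it is nonempty and compact, and the map $\partial_BH$ is locally bounded with closed graph.

A point $\bar x$ is *BD-regular* if every element of $\partial_BH(\bar x)$ is nonsingular. In that case $V$ and $V^{-1}$ are uniformly bounded for $V\in\partial_BH(x)$ and $x$ near $\bar x$. Indeed, a sequence whose smallest singular values tend to zero would accumulate at a singular element of $\partial_BH(\bar x)$.

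We use only the following standard consequence of semismoothness.

PROPOSITION 2.1 ([12, §2]). *If $H$ is semismooth at $\bar x$, then*

$$\sup_{V\in\partial_BH(\bar x+d)}\|H(\bar x+d)-H(\bar x)-Vd\|=o(\|d\|)\qquad(d\to0).$$

*If $H$ is $p$-order semismooth at $\bar x$, $0<p\le1$, the left side is $O(\|d\|^{1+p})$.*

LEMMA 2.2. *Let* (A1) *hold.*

(a) *If each $H_i$ is $C^1$ on $U\setminus H_i^{-1}(0)$, then* (A2) *holds.*

(b) *Under* (A2), *$\nabla h(x)=V^TH(x)$ for all $x\in U$ and $V\in\partial_BH(x)$.*

*Proof.* (a) At a zero $x$ of $H_i$ we have $H_i(z)^2=O(\|z-x\|^2)$, so $H_i^2$ has gradient zero there. Off the zero set its gradient is $2H_i\nabla H_i$. This is continuous, and it tends to zero at the zeros of $H_i$ because $\nabla H_i$ is locally bounded.

(b) Where $H$ is differentiable, $\nabla h=(H')^TH$ by the chain rule. Now pass to the limit. □

## 3. The Algorithm.

### 3.1. The Trust-Region Iteration.

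Let $\chi:X\to[0,\infty)$ be a continuous function whose zeros are exactly the KKT-points of (1.2). Write $\chi_k=\chi(x_k)$ and $g_k=\nabla h(x_k)$. Fix an integer $m\ge1$ and constants

$$0<\eta_1<\eta_2<1,\quad 0\le\gamma_0<\gamma_1<1<\gamma_2,\quad \Delta_{\min}\ge0,\quad\beta_1\ge1,\quad\beta_2>0,\quad 0<\lambda\le1/m.$$

Given a nonsingular matrix $M_k$, the model is

$$q_k(s)=g_k^Ts+\tfrac12\|M_ks\|^2.$$

A trial step $s_k$ must satisfy

$$x_k+s_k\in X,\qquad\|s_k\|_\infty\le\beta_1\Delta_k, \tag{3.1}$$

$$\mathrm{pred}_k:=-q_k(s_k)\ge\beta_2\chi_k\min\{1,\Delta_k,\chi_k\}. \tag{3.2}$$

Let $y_0=h(x_0)$, and let $y_i$ be the value of $h$ after the $i$th accepted step. If $i$ steps were accepted before iteration $k$, so that $h(x_k)=y_i$, the reference value is

$$R_k=\max\Big\{y_i,\ \sum_{r=0}^{\min\{i,m-1\}}\lambda_{kr}\,y_{i-r}\Big\},\qquad\lambda_{kr}\ge\lambda,\quad\sum_r\lambda_{kr}=1. \tag{3.3}$$

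ALGORITHM 3.1 ([14, Algs. 3.3, 3.4]). Choose $x_0\in X$ and $\Delta_0>\Delta_{\min}$. For $k=0,1,\dots$:

1. If $\chi_k=0$, stop.
2. Choose a nonsingular $M_k$, keeping the previous one after a rejection. Find $s_k$ satisfying (3.1) and (3.2).
3. Put $\rho_k=(R_k-h(x_k+s_k))/\mathrm{pred}_k$. If $\rho_k>\eta_1$, accept the step and set $x_{k+1}=x_k+s_k$. Otherwise reject it and set $x_{k+1}=x_k$.
4. Choose

$$\Delta_{k+1}\in\begin{cases}(\gamma_0\Delta_k,\gamma_1\Delta_k]&\text{if }\rho_k\le\eta_1,\\ [\gamma_1\Delta_k,\max\{\Delta_{\min},\Delta_k\}]\cap[\Delta_{\min},\infty)&\text{if }\eta_1<\rho_k<\eta_2,\\ (\Delta_k,\max\{\Delta_{\min},\gamma_2\Delta_k\}]\cap[\Delta_{\min},\infty)&\text{if }\rho_k\ge\eta_2.\end{cases} \tag{3.4}$$

We denote by $\mathcal S$ the set of indices of accepted steps. With

$$W_i=\max\{y_{i-r}:0\le r\le\min\{i,m-1\}\},$$

the inequality $\lambda_{k0}\ge\lambda$ gives

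$$y_i\le R_k\le\lambda y_i+(1-\lambda)W_i. \tag{3.5}$$

Nothing else about $R_k$ will be used.

### 3.2. Projected Newton Steps.

Let $X_k=(X-x_k)\cap[-\Delta_k,\Delta_k]^n$ and define

$$s_k^{\rm N}=-M_k^{-1}H(x_k),\qquad s_k^{\rm PN}=P_X(x_k+s_k^{\rm N})-x_k,\qquad s_k^{\rm P}=P_{X_k}(s_k^{\rm N}).$$

The step $s_k^{\rm P}$ always satisfies (3.1).

ALGORITHM 3.2 ([14, Alg. 3.6]). Run Algorithm 3.1, taking $s_k=s_k^{\rm P}$ whenever this step satisfies (3.2).

## 4. Global Convergence.

In this section we consider a run of Algorithm 3.1 that does not stop. We first bound the distance travelled at points that are not nearly critical.

LEMMA 4.1. *For every $\varepsilon>0$,*

$$\sum_{k\in\mathcal S,\ \chi_k>\varepsilon}\Delta_k<\infty\qquad\text{and}\qquad\sum_{k:\ \chi_k>\varepsilon}\|x_{k+1}-x_k\|_\infty<\infty. \tag{4.1}$$

*Proof.* We may assume that $\mathcal S$ is infinite. Let $\pi_i>0$ be the predicted reduction of the accepted step that leads from $y_i$ to $y_{i+1}$. By (3.5),

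$$y_{i+1}\le\lambda y_i+(1-\lambda)W_i-\eta_1\pi_i\le W_i-\eta_1\pi_i.$$

Hence $(W_i)$ is nonincreasing. For $j>i$, the first inequality at index $j$ and $W_j\le W_i$ give

$$W_i-y_{j+1}\ge\lambda(W_i-y_j).$$

Starting from $W_i-y_{i+1}\ge\eta_1\pi_i$, we find that each of $y_{i+1},\dots,y_{i+m}$ lies at least $\lambda^{m-1}\eta_1\pi_i$ below $W_i$. That is,

$$\lambda^{m-1}\eta_1\pi_i\le W_i-W_{i+m}. \tag{4.2}$$

Since $W_i\ge0$, telescoping yields $\sum_i\pi_i<\infty$.

By (3.2), the numbers $\min\{1,\varepsilon,\Delta_k\}$ are therefore summable over those $k\in\mathcal S$ with $\chi_k>\varepsilon$. All but finitely many of them must then equal $\Delta_k$, which proves the first assertion. The second follows from (3.1), because rejected steps do not move the iterate. □

LEMMA 4.2. *If $\gamma_0>0$ or $\Delta_{\min}=0$, then $\liminf_{k\to\infty}\chi_k=0$.*

*Proof.* Suppose that $\chi_k>\varepsilon>0$ for all large $k$. By (4.1), the iterates converge to some $x^*\in X$, and $\sum_{k\in\mathcal S}\Delta_k<\infty$.

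Since $\mathrm{pred}_k\le-g_k^Ts_k$ and $R_k\ge h(x_k)$, the mean value theorem provides $\xi_k$ on the segment from $x_k$ to $x_k+s_k$ with

$$(1-\rho_k)\,\mathrm{pred}_k\le h(x_k+s_k)-h(x_k)-g_k^Ts_k=(\nabla h(\xi_k)-g_k)^Ts_k.$$

For large $k$ with $\Delta_k\le\min\{1,\varepsilon\}$, conditions (3.1) and (3.2) turn this into

$$1-\rho_k\le\frac{\beta_1}{\beta_2\varepsilon}\,\|\nabla h(\xi_k)-\nabla h(x_k)\|_1. \tag{4.3}$$

As $\nabla h$ is continuous at $x^*$, there is $\Delta>0$ such that, for all large $k$,

$$\Delta_k\le\Delta\quad\Longrightarrow\quad\rho_k\ge\eta_2. \tag{4.4}$$

Thus late rejected steps have radii above $\Delta$, while late accepted steps have arbitrarily small radii. The update (3.4) cannot cross this gap in both directions. Indeed, for large $k$:

- If $\gamma_0>0$ and step $k$ is rejected, then $\Delta_{k+1}>\gamma_0\Delta$, so step $k+1$ is rejected too.
- If $\Delta_{\min}=0$ and step $k$ is accepted, then $\Delta_{k+1}\le\gamma_2\Delta_k\le\Delta$, so step $k+1$ is accepted too.

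Consequently, the late steps are either all rejected or all accepted. In both cases $\Delta_k\to0$, by (3.4) and by summability, respectively. But then (4.4) and (3.4) give $\Delta_{k+1}>\Delta_k>0$ for all large $k$, a contradiction. □

THEOREM 4.3. *Let* (A1) *and* (A2) *hold, and let $\gamma_0>0$ or $\Delta_{\min}=0$. If Algorithm 3.1 does not stop at a KKT-point of* (1.2), *then:*

(a) *Infinitely many steps are accepted, and $\liminf_{k\to\infty}\chi_k=0$.*

(b) *Every accumulation point of $(x_k)$ is a KKT-point of* (1.2).

(c) *If $\chi$ is uniformly continuous on a set containing the iterates, then $\chi_k\to0$.*

*Proof.* Part (a) follows from Lemma 4.2, since with finitely many accepted steps $\chi_k$ would eventually be a positive constant.

Fix $\varepsilon>0$. By (a), for each $k$ there is a first index $k^*\ge k$ with $\chi_{k^*}\le\varepsilon$. By (4.1),

$$\|x_{k^*}-x_k\|_\infty\le\sum_{j\ge k,\ \chi_j>\varepsilon}\|x_{j+1}-x_j\|_\infty\longrightarrow0\qquad(k\to\infty). \tag{4.5}$$

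If $x_k\to\bar x$ along a subsequence, then $x_{k^*}\to\bar x$ along it as well, so $\chi(\bar x)\le\varepsilon$. Under uniform continuity, (4.5) gives $\limsup_k\chi_k\le\varepsilon$. Since $\varepsilon$ was arbitrary, (b) and (c) follow. □

This contains Theorems 4.7, 4.8, and 4.9 of [14]. The hypothesis $\Delta_{\min}>0$ of the first and the boundedness of $\chi$ in the third are not needed.

REMARK 4.4. Formula (3.3) is the rule used in the proof of [14, Lem. 4.3]. It also agrees with the statement there that $m=1$ gives the monotone method. Read literally, however, the counter in [14, (3.15)] lags by one accepted step. For $m=1$ and a run without rejections, this would give $R_k=\max\{h(x_k),h(x_{k-1})\}$ for $k\ge1$.

With that rule, (b) and (c) fail. Take $X=\mathbb R$, $H(x)=x$, $\chi(x)=|x|$, $\beta_2=\eta_2=\frac12$, $\Delta_{\min}=3$, and

$$x_{2j}=1+2^{-j},\qquad x_{2j+1}=-2^{-j-2},\qquad s_k=x_{k+1}-x_k,\qquad M_k=-x_k/s_k.$$

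Then $|s_k|<3$ and $\mathrm{pred}_k=\frac12x_k^2+|x_kx_{k+1}|$, so (3.1) and (3.2) hold. For even $k$ we have $|x_{k+1}|\le x_k/4$, whence $\rho_k\ge5/8$. For odd $k$,

$$R_k-h(x_{k+1})=\tfrac12(x_{k-1}^2-x_{k+1}^2)\ge2|x_k|\,x_{k+1}\ge\mathrm{pred}_k.$$

All steps are accepted, yet the iterates accumulate at the noncritical point $1$. The same example shows that (3.3) cannot be replaced by the pure maximum rule, as was suspected in [14].

## 5. Local Convergence.

Let $\bar x\in X$ be a BD-regular zero of $H$, and consider a run of Algorithm 3.2 that does not stop. Zeros of $H$ in $X$ are KKT-points, so $H(x_k)$, $s_k^{\rm N}$, and $d_k:=x_k-\bar x$ are all nonzero. Let $V_k$ attain the minimum in the Dennis–Moré residual

$$\mu_k=\min_{V\in\partial_BH(x_k)}\|(M_k-V)s_k^{\rm N}\|.$$

We measure all errors by the single quantity

$$\tau_k=\frac{\mu_k}{\|s_k^{\rm N}\|}+\frac{\|H(x_k)-V_kd_k\|}{\|d_k\|}. \tag{5.1}$$

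LEMMA 5.1. *Let $\|M_k\|\le C_M$. There are $\varepsilon_0,\bar\tau,c>0$, depending only on $H$, $\bar x$, and $C_M$, with the following property. If $\|d_k\|\le\varepsilon_0$ and $\tau_k\le\bar\tau$, then both $s=s_k^{\rm N}$ and $s=s_k^{\rm PN}$ satisfy*

$$\|d_k+s\|\le c\tau_k\|d_k\|,\qquad\frac{h(x_k+s)}{h(x_k)}\le c\tau_k^2,\qquad\Big|\frac{q_k(s)}{h(x_k)}+1\Big|\le c\tau_k. \tag{5.2}$$

*Proof.* Choose a closed ball $B\subset U$ of radius $\varepsilon_0$ about $\bar x$ and a constant $K\ge1$ such that $H$ is $K$-Lipschitz on $B$ and $\|V\|,\|V^{-1}\|\le K$ for all $V\in\partial_BH(z)$, $z\in B$. Put $\bar\tau=1/(4K)$. We drop the index $k$ and write $F=H(x)$.

The identity $V(d+s^{\rm N})=(Vd-F)+(V-M)s^{\rm N}$ gives

$$\|d+s^{\rm N}\|\le K\tau(\|d\|+\|s^{\rm N}\|)\le K\tau(2\|d\|+\|d+s^{\rm N}\|).$$

We absorb the last term on the left. Since $P_X$ is nonexpansive and fixes $\bar x$, we obtain

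$$\|d+s^{\rm PN}\|\le\|d+s^{\rm N}\|\le4K\tau\|d\|\le\|d\|. \tag{5.3}$$

This proves the first estimate and shows that $x+s\in B$. Similarly, $\|d\|\le K\|Vd\|\le K\|F\|+K\tau\|d\|$ gives $\|d\|\le2K\|F\|$.

For either step $s$ we therefore have, with constants depending only on $K$ and $C_M$,

$$\begin{aligned}H(x+s)&=H(\bar x+d+s)-H(\bar x)=O(\tau\|F\|),\\ Vs+F&=V(d+s)+(F-Vd)=O(\tau\|F\|),\\ Ms+F&=M\big((d+s)-(d+s^{\rm N})\big)=O(\tau\|F\|).\end{aligned}$$

The first line yields the second estimate. The other two lines and Lemma 2.2(b) yield the third:

$$q(s)=F^TVs+\tfrac12\|Ms\|^2=-\|F\|^2+\tfrac12\|F\|^2+O(\tau\|F\|^2)=-h(x)\,(1+O(\tau)).\qquad□$$

As in [14], the decrease test must be compatible with Newton steps. We require constants $\beta_3>0$ and $\beta_4\in(0,1)$ such that

$$\|d_k\|<\beta_3\ \text{ and }\ -q_k(s_k^{\rm P})\ge\beta_4h(x_k)\quad\Longrightarrow\quad s_k^{\rm P}\text{ satisfies (3.2)}. \tag{5.4}$$

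THEOREM 5.2. *Let* (A1) *and* (A2) *hold and let $\Delta_{\min}>0$. Suppose that Algorithm 3.2 does not stop and that $\|M_k\|\le C_M$ for all $k$. Let $\bar x\in X$ be a BD-regular zero of $H$ at which $H$ is semismooth, and assume* (5.4). *Then there are $\delta,\varepsilon>0$ such that, if*

$$k'-1\in\mathcal S,\qquad\|x_{k'}-\bar x\|\le\varepsilon,\qquad\mu_k\le\delta\|s_k^{\rm N}\|\quad\text{for all }k\ge k',$$

*the following statements hold.*

(a) *For all $k\ge k'$ we have $s_k=s_k^{\rm P}=s_k^{\rm PN}$ and $k\in\mathcal S$.*

(b) *$x_k\to\bar x$.*

(c) *If $\mu_k/\|s_k^{\rm N}\|\to0$, then the convergence is q-superlinear and*

$$\lim_{k\to\infty}\frac{q_k(s_k^{\rm P})}{h(x_k)}=\lim_{k\to\infty}\frac{q_k(s_k^{\rm N})}{h(x_k)}=-1. \tag{5.5}$$

(d) *If $H$ is $p$-order semismooth at $\bar x$, $0<p\le1$, and $\limsup_k\mu_k/\|s_k^{\rm N}\|^{1+p}<\infty$, then the convergence has q-order $1+p$ and* (5.5) *holds.*

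*Proof.* Choose $\delta>0$ so small that

$$2\delta\le\bar\tau,\qquad2c\delta\le\min\{\tfrac12,1-\beta_4\},\qquad\frac{1-4c\delta^2}{1+2c\delta}>\eta_1.$$

By Proposition 2.1, we can choose $0<\varepsilon<\min\{\varepsilon_0,\beta_3,\Delta_{\min}/2\}$ such that the second term of (5.1) is at most $\delta$ whenever $\|d_k\|\le\varepsilon$.

Suppose that $k\ge k'$, $\|d_k\|\le\varepsilon$, and $\Delta_k\ge\Delta_{\min}$. This is true for $k=k'$. Then $\tau_k\le2\delta$, so (5.2) applies.

The first estimate in (5.2) gives $\|s_k^{\rm PN}\|\le2\varepsilon\le\Delta_k$. The point of $X-x_k$ nearest to $s_k^{\rm N}$ thus lies in the subset $X_k$, and so $s_k^{\rm P}=s_k^{\rm PN}$. The third estimate gives $-q_k(s_k^{\rm P})\ge\beta_4h(x_k)$, so $s_k=s_k^{\rm P}$ by (5.4). Finally, the second and third estimates and $R_k\ge h(x_k)$ give

$$\rho_k\ge\frac{1-4c\delta^2}{1+2c\delta}>\eta_1.$$

The step is accepted. Hence $\Delta_{k+1}\ge\Delta_{\min}$ and

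$$\|d_{k+1}\|\le c\tau_k\|d_k\|\le\tfrac12\|d_k\|. \tag{5.6}$$

Induction proves (a) and (b).

In case (c), Proposition 2.1 gives $\tau_k\to0$. In case (d) it gives $\tau_k=O(\|d_k\|^p)$, because $\|s_k^{\rm N}\|\le2\|d_k\|$ by (5.3). The rates now follow from (5.6), and (5.5) follows from the third estimate in (5.2). □

Estimate (5.3) uses neither (A2) nor the bound on $M_k$. It therefore also gives convergence, with the same rates, for the plain iteration $x_{k+1}=x_k+s_k^{\rm PN}$ under the hypotheses of [14, Thm. 3.2].

REMARK 5.3. The bound on $M_k$ is invoked in the proof of [14, Thm. 5.1] but is missing from its statement. It cannot be dropped. Take $X=[0,\infty)\times\mathbb R$, $H(x)=x$, $\chi(x)=\|x\|$, $\Delta_{\min}=1$, $\beta_2=\frac14$, and $\beta_4=\frac12$. Then (5.4) holds. With $t=2^{-k}$, put

$$x_k=\begin{pmatrix}0\\t\end{pmatrix},\qquad M_k=\begin{pmatrix}1/t&-1\\0&1\end{pmatrix}.$$

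We find $s_k^{\rm N}=-(t^2,t)^T$ and $\mu_k=t^2\le\|s_k^{\rm N}\|^2$. However, $s_k^{\rm P}=-x_k$ has $q_k(s_k^{\rm P})=0$ and violates (3.2). The step $s_k=-x_k/2$ has $\mathrm{pred}_k=t^2/4$ and $\rho_k\ge3/2$, so it is admissible and accepted.

In this run, all other hypotheses of Theorem 5.2(d) hold with $p=1$ for every large $k'$. Yet $s_k^{\rm P}$ is never used, and the convergence is only linear.

## 6. Conclusions.

The convergence theory of [14] rests on two estimates. Inequality (4.2) makes the path of the iterates finite wherever the criticality measure exceeds a fixed positive level. Together with the radius argument of Lemma 4.2, this gives all three global statements. Inequality (5.3) says that both Newton steps nearly equal $\bar x-x_k$. For bounded model matrices, this determines the actual and the predicted reduction up to small relative errors and gives the local statements.
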